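# A Sharp Coverage Threshold for Estimating Substitution Rates from Noisy Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of length $G$ mutates by i.i.d. substitutions, and both versions are sequenced with the same substitution error rate $s\in(0,3/4)$. The two full sequences determine the mutation rate up to an error of order $G^{-1/2}$. We ask what coverage makes unassembled reads equally accurate, up to a constant factor, for every source sequence. For read lengths between a large power of $\log G$ and $G^{0.9}$, we show that there is a sharp threshold at coverage $\log\log G/\log\chi$, where $\log\chi$ is the order-2 Rényi divergence between the readings of two distinct nucleotides. A constant factor below this threshold, every estimator loses a power of $\log G$ on some sequence. At any fixed coverage $c\ge1$, the minimax error is $(\log G)^{1/2-o(1)}G^{-1/2}$. The results are asymptotic, and our estimator is not computationally efficient.

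## I. Introduction

Mutation rates often have to be estimated from sequencing reads whose locations in the genome are unknown. Rathore and Kashyap [1] model this problem with an arbitrary source string and with i.i.d. substitutions for both mutations and sequencing errors. They benchmark read-based estimators against estimators with direct access to $k$-mer data, and their simulations show a small loss of accuracy. This suggests a question about the reads themselves: *how much coverage is needed before reads are as accurate as the two strings, whatever the source string?*

Most earlier work concerns particular $k$-mer estimators. Those in [2], [3] assume that there are no repeats. The work in [4] allows repeats and bounds the bias of its estimator, and [5] gives further repeat-robust estimators. All of these use $k$-mer data from the strings. Skmer [6] and its repeat-aware extension [7] work with low-coverage reads. The guarantee in [1] covers a $1$-mer estimator and requires a biased nucleotide composition. To our knowledge, none of these works addresses the question above. For comparison, covering the whole genome requires coverage of order $\log G$ [8].

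We show that a uniformly random source needs only constant coverage, whereas the worst source needs coverage $\log\log G/\log\chi$. The hard sources are runs of one letter with sparse variants, whose density $\delta$ fluctuates from one read length $L$ to the next. Informally, $c$ overlapping reads can be located only when $L\delta^2\chi^c$ exceeds $\log G$. If they cannot be located, the fluctuations inflate the variance by a factor of $L\delta^2$. This inflation disappears when $\chi^c$ reaches $\log G$.

Several ingredients are borrowed. Forming a consensus from every plausible tuple of $k$-mers is an idea used in [9] for i.i.d. genomes. Our consensus rule is a locally best unbiased estimate in the sense of Barankin [10]. Calibration by adding noise is familiar from simulation-extrapolation [11]. Our lower bound combines Le Cam's two-point method with the integration by parts behind the van Trees inequality [12]. It is related to the broken sample problem [13], [14], which concerns detecting dependence between unmatched samples. Here the samples overlap, and the task is to estimate a parameter.

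Section II gives the model and the main theorem, and Section III records the benchmark. We construct the estimator in Section IV, prove the upper and lower bounds in Section V, and list open questions in Section VI.

## II. Notation and Preliminaries

We use the model of [1]. Let $\Sigma=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$, let $x\in\Sigma^G$ be a circular string, and let $d_H$ denote Hamming distance. The substitution process with rate $p$ changes each letter independently with probability $p$, choosing uniformly among the other three letters. Equivalently, it keeps the letter with probability $\theta=1-4p/3$ and otherwise redraws it uniformly from $\Sigma$. We call $\theta$ the *retention*. Retentions multiply under composition. We write $T_\theta g(v)$ for the expected value of a function $g$ at the output of this process on input $v$.

The string $y$ is obtained from $x$ with rate $p$. A read is a length-$L$ substring with a uniformly random start, passed through the process with rate $s$. We observe $N$ reads from each string, all independent given $x$ and $y$. The coverage is $c=NL/G$. Put $\sigma=1-4s/3$, $\rho=\sigma\theta$ and $\ell=\log G$, with natural logarithms.

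Let $\nu_a$ be the law of a reading of the letter $a$. For distinct letters $a,a',b$, define
$$
\chi=\sum_w\frac{\nu_a(w)^2}{\nu_b(w)}=1+\frac{\sigma^2}{1-s}+\frac{3\sigma^2}{s},\qquad
\chi'=\sum_w\frac{\nu_a(w)\nu_{a'}(w)}{\nu_b(w)}=1+\frac{\sigma^2}{1-s}.
$$

### A. Problem Statement

Fix $s,\bar p\in(0,3/4)$, so that $\chi>\chi'>1$. The *minimax error* $R$ is the infimum of all $r$ for which some estimator satisfies
$$
\Pr(|\widehat p-p|\le r)\ge0.9\quad\text{for all }x\in\Sigma^G\text{ and }p\in[0,\bar p].
$$
The estimator sees the $2N$ reads and knows $G$ and $s$. Unknown $s$ is treated in Section V-D. Throughout, $G\to\infty$ and
$$
c\ge1,\qquad \ell^{\Lambda}\le L\le G^{0.9}, \tag{1}
$$
where $\Lambda$ is a sufficiently large constant depending only on $s$.

**Theorem 1.** *Assume (1), fix $\epsilon\in(0,1)$, and let*
$$
c^*=\frac{\log\log G}{\log\chi}.
$$

*(a) If $c\ge(1+\epsilon)c^*$, then $R=\Theta(G^{-1/2})$.*

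*(b) If $c\le(1-\epsilon)c^*$, then $R\ge(\log G)^{\epsilon'}G^{-1/2}$ for large $G$, where $\epsilon'=\epsilon'(\epsilon,s)>0$.*

*(c) If $c=o(c^*)$, then $R=(\log G)^{1/2-o(1)}G^{-1/2}$.*

The proofs use a fixed auxiliary parameter $\eta>0$. Constants denoted by $C$, or hidden in $\lesssim$ and $\gtrsim$, depend only on $s,\bar p,\eta$.

### B. Concentration Inequalities

*1) Hoeffding [15]:* If $S$ is a sum of $n$ independent variables, each confined to an interval of length $b$, then $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2nb^2/8}$ for all real $\lambda$, and $\Pr(|S-\mathbb ES|\ge t)\le2e^{-2t^2/(nb^2)}$.

*2) McDiarmid [16]:* The same tail bound holds for any function of $n$ independent variables that changes by at most $b$ when one variable changes.

*3) Finner [17]:* If $F_1,\dots,F_k\ge0$ are functions of independent variables, and each variable enters at most $M$ of them, then $\mathbb E\prod_mF_m\le\prod_m(\mathbb EF_m^M)^{1/M}$.

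## III. Estimation from the Two Strings

If $x$ and $y$ are given, then $d_H(x,y)\sim\mathrm{Bin}(G,p)$ is sufficient for $p$, and the minimax error is $\Theta(G^{-1/2})$. Reads can be simulated from the strings. Hence, at every coverage,
$$
R\gtrsim G^{-1/2}. \tag{2}
$$

## IV. Estimation from Noisy Reads

A read of $y$ has the same marginal law as a read of $x$ subjected to further substitutions at rate $p$. Every function $g$ of a read therefore gives a moment equation for $p$. Counting one nucleotide gives the $1$-mer estimator of [1]. We instead learn $g$ from the reads of $x$.

### A. Windows

Fix $\eta\in(0,1/8)$. If $c>2c^*+1$, discard reads until $c\in[2c^*,2c^*+1]$. Set aside $N_0=\lfloor\eta N\rfloor$ *test reads* of $x$, and call the remaining reads of $x$ the *library*. For sufficiently large constants $c_0$ and $\kappa$, put
$$
j=\begin{cases}\lfloor(1-3\eta)c\rfloor,&c\ge c_0,\\1,&c<c_0,\end{cases}\qquad M=\lceil\kappa c\rceil,\qquad k=\lfloor\eta L\rfloor,
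$$
$$
\Delta=\ell^2\sqrt k,\qquad H=2M\ell,\qquad W^2=k(1+M^2\ell\chi^{-j}).
$$
The quantities $M,H,4^j,\chi^j$ are at most powers of $\ell$ with exponents depending only on $s$. We choose $\Lambda$ so that every product of these quantities and $\ell$ that occurs below is $o(\sqrt k)$.

A *window* $u$ is a length-$k$ substring of a library read, indexed by read and offset. It has an observed string $w_u$ and an unobserved true string $z_u$. The number $n$ of windows satisfies $(1-\eta)^2cG\le n\le cG\le G^2$. For distinct windows, define
$$
\widehat d(u,u')=\sigma^{-2}\Big(d_H(w_u,w_{u'})-\tfrac34k(1-\sigma^2)\Big),
$$
and put $\widehat d(u,u)=0$. Call $u$ *isolated* if fewer than $M$ windows $u'$ satisfy $\widehat d(u,u')\le3\Delta$.

### B. A Consensus Rule

Given letters $w_1,\dots,w_M$, call the first $j$ the *stack* and the rest the *voters*. For letters $a\ne b$, put
$$
\zeta^b_a=\prod_{l\le j}\frac{\nu_a(w_l)}{\nu_b(w_l)}-1.
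$$
Let $\Gamma$ be the $3\times3$ matrix $(\chi^j-\chi'^j)I+(\chi'^j-1)\mathbf 1\mathbf 1^{\top}$. Define $e^b:\Sigma\to\mathbb R$ by
$$
(e^b(a))_{a\ne b}=\Gamma^{-1}\zeta^b,\qquad e^b(b)=1-\sum_{a\neq b}e^b(a).
$$
The *consensus* $e$ is the average of $e^b$ over the letters $b$ that are most frequent among the voters. It estimates the indicator function of the true letter.

### C. The Estimator

Define $g$ on $\Sigma^k$ as follows.

*Case I: at least half of the windows are isolated.* Put
$$
S_u(v)=\sum_{m=1}^k\big(\mathbf 1[w_{u,m}=v_m]-\tfrac14\big),\qquad g(v)=\sum_{u\text{ isolated}}e^{S_u(v)/\sqrt k}. \tag{3}
$$

*Case II: otherwise.* Call an ordered $M$-tuple $U$ of distinct windows *admissible* if $\widehat d\le9\Delta$ for all its pairs. Let $e_{U,m}$ be the consensus of its $m$-th column, and put
$$
S_U(v)=\sum_{m=1}^k\big(e_{U,m}(v_m)-\tfrac14\big),\qquad g(v)=\Big(\sum_{U\text{ admissible}}e^{HS_U(v)/W}\Big)^{1/H}. \tag{4}
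$$
If this sum is empty, output $0$.

Let $X_r$ and $Y_r$ be the length-$k$ prefixes of the test reads and of the reads of $y$, respectively. Put
$$
F(\theta')=\frac1{N_0}\sum_rT_{\theta'}g(X_r),\qquad \bar g=\frac1N\sum_rg(Y_r).
$$
Choose $\widehat\theta\in[0,1]$ to minimize $|\log F(\widehat\theta)-\log\bar g|$, and output
$$
\widehat p=\tfrac34(1-\widehat\theta). \tag{5}
$$

## V. Performance Analysis

### A. An Upper Bound for the Estimator in (5)

**Theorem 2.** *Assume (1) and fix $\eta\in(0,1/8)$. For every $x$ and every $p\le\bar p$, with probability at least $0.9$,*
$$
|\widehat p-p|^2\lesssim\frac{1+\chi^{-(1-4\eta)c}\log G}{G}.
$$

We need three lemmas. They show that the consensus is accurate, that $F$ is steep, and that $g$ has bounded relative variance.

**Lemma 1.** *Let $w_l\sim\nu_{a_l}$ independently for $l\le M$. For every letter $a$:*

*(i) $|e(a)|\lesssim4^j$.*

*(ii) $\mathbb Ee(a)\le1$. If $a_1=\dots=a_j$, then $\mathbb Ee(a)=\mathbf 1[a=a_1]$.*

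*(iii) If $a_1=\dots=a_M$, then $\mathbb E(e(a)-\mathbf 1[a=a_1])^2\lesssim\chi^{-j}$.*

*Proof.* We have
$$
\Gamma^{-1}=\frac{I-\alpha\mathbf 1\mathbf 1^{\top}}{\chi^j-\chi'^j}\quad\text{for some }\alpha\in(0,\tfrac13), \tag{6}
$$
so $\|\Gamma^{-1}\|\lesssim\chi^{-j}$. Since $\nu_a/\nu_b\le3(1-s)/s\le4\chi$, part (i) follows.

The voters are independent of the stack, so it suffices to prove (ii) for each $e^b$. The mean of $\nu_a(w_l)/\nu_b(w_l)$ is $1$ if $a_l=b$, is $\chi$ if $a_l=a$, and is $\chi'$ otherwise. If $a_1=\dots=a_j$, then $\mathbb E\zeta^b$ is zero when $a_1=b$, and is column $a_1$ of $\Gamma$ otherwise. This proves unbiasedness.

If $a_1,\dots,a_j$ are not all equal, then $0\le\mathbb E\zeta_a^b\le\chi^{j-1}\chi'$. By (6), $\mathbb Ee^b(b)\le1$, and for $a\ne b$,
$$
\mathbb Ee^b(a)\le\frac{\chi^{j-1}\chi'}{\chi^j-\chi'^j}\le1.
$$
The last step holds because $j\ge2$ forces $c\ge c_0$, so $j$ is large.

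For (iii), when $b=a_1$ the vector $\zeta^b$ has covariance $\Gamma$, so $\Gamma^{-1}\zeta^b$ has covariance $\Gamma^{-1}$. By Hoeffding's inequality, $a_1$ fails to be the unique most frequent voter with probability at most $6e^{-\sigma^2(M-j)/2}$. For large $\kappa$ this is $\lesssim(16\chi)^{-j}$, and (i) completes the proof. ∎

**Lemma 2.** *Let $\mathcal S$ be a nonempty family of at most $e^H$ functions $S(v)=\sum_m\psi^S_m(v_m)$, where $\sum_a\psi^S_m(a)=0$ and $|\psi^S_m|\le D$. Let $g=(\sum_{S}e^{\beta S})^\gamma$, with $0<2\beta D\le1$ and $0<\gamma\le1$. Put $K=H+4k\beta^2D^2$. If $\log F(\theta)\ge K$, then for all $\theta'\in[0,1]$,*
$$
|\log F(\theta')-\log F(\theta)|\ge|\theta'-\theta|\,(\log F(\theta)-K).
$$

*Proof.* Let $A_m$ average uniformly over the $m$-th letter, and let $\mathcal L=\sum_m(I-A_m)$. Since $T_t=\prod_m(tI+(1-t)A_m)$, we have $t\,\partial_tT_t=T_t\mathcal L$.

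Fix $v$, put $Z=\sum_Se^{\beta S}$, and let $\langle\cdot\rangle$ average over $S$ with weights $e^{\beta S(v)}/Z(v)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$
A_mZ/Z\le1-\beta\langle\psi_m^S(v_m)\rangle+4\beta^2D^2.
$$
By concavity, $A_mg/g\le1+\gamma(A_mZ/Z-1)$. The weights have entropy at most $H$, so $\beta\langle S\rangle\ge\log Z-H$. Summing over $m$ yields
$$
\mathcal Lg\ge g(\log g-K).
$$
Jensen's inequality now gives $tF'(t)\ge F(t)(\log F(t)-K)$. Thus $(\log F(t)-K)/t$ is nondecreasing on $(0,1]$. Comparing its values at $\theta$ and $\theta'$ proves the claim, with continuity covering $\theta'=0$. ∎

Write $z_i=(x_i,\dots,x_{i+k-1})$, and define
$$
V_1=\frac1G\sum_iT_\rho g(z_i),\qquad V_2=\frac1G\sum_iT_\rho(g^2)(z_i).
$$
Put $B=Me^{3\sigma\rho\sqrt k/4}$ in Case I and $B=e^{3\rho k/(4W)}$ in Case II.

**Lemma 3.** *With probability at least $0.95$ over the library, $V_1\gtrsim B$ and $V_2\lesssim B^2$.*

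*Proof.* Distinct windows never use the same read letter in the same column. Hence $\mathbb E\widehat d(u,u')=d_H(z_u,z_{u'})$ given the read starts. Each letter enters at most two columns of a pair. By McDiarmid's inequality and a union bound, all deviations are $O(\ell\sqrt k)$ with probability $1-o(1)$. Let $\mathcal E$ be the event that they are all at most $\Delta$.

*Second moments.* Fix the read starts and a position $i$. Let $v$ be obtained from $z_i$ with retention $\rho$, independently of the library. By Markov's inequality, it suffices to show that $\mathbb E[g(v)^2\mathbf 1_{\mathcal E}]\lesssim B^2$ for each of the functions (3) and (4).

For (3), let $d=d_H(z_u,z_i)$. The sum $S_u(v)$ has independent terms and mean $\sigma\rho(3k/4-d)$. Hoeffding's bound gives
$$
\|e^{S_u(v)/\sqrt k}\|_{L^2}\lesssim(B/M)e^{-\sigma\rho d/\sqrt k}.
$$
If at least $M$ windows have $d\le\Delta$, then none of them is isolated on $\mathcal E$. Otherwise, there are fewer than $M$ of them. Either way, the triangle inequality gives
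$$
\|g(v)\mathbf 1_{\mathcal E}\|_{L^2}\lesssim B\big(1+G^2e^{-\sigma\rho\ell^2}\big)\lesssim B.
$$

For (4), put $\beta=H/W$ and $S_*(v)=\sum_m(\mathbf 1[v_m=z_{i,m}]-\frac14)$. On $\mathcal E$,
$$
g\le e^{S_*/W}Z^{1/H},\qquad Z=\sum_Ue^{\beta(S_U-S_*)},
$$
where the sum runs over the at most $e^H$ tuples whose true strings are pairwise within $10\Delta$. Fix such a tuple. Write $S_U-S_*=\sum_m\xi_m$, where $\xi_m=e_{U,m}(v_m)-\mathbf 1[v_m=z_{i,m}]$. Each read letter enters at most $M$ columns, and $M\beta|\xi_m|\le1$. Finner's inequality therefore gives
$$
\log\mathbb Ee^{\beta(S_U-S_*)}\le\sum_m\big(\beta\,\mathbb E\xi_m+M\beta^2\,\mathbb E\xi_m^2\big). \tag{7}
$$
Here $\mathbb E\xi_m=\rho(\mathbb Ee_{U,m}(z_{i,m})-1)$. Call a column *pure* if its $M$ true letters agree. Lemma 1 covers the three possibilities:

- A pure column with letter $z_{i,m}$ has $\mathbb E\xi_m=0$ and $\mathbb E\xi_m^2\lesssim\chi^{-j}$.
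- Any other pure column has $\mathbb E\xi_m=-\rho$. Its contribution is negative, since $M\beta16^j=o(1)$.
- At most $10M\Delta$ columns are not pure. They have $\mathbb E\xi_m\le0$ and $\mathbb E\xi_m^2\lesssim16^j$.

Since $M\Delta16^j=o(k\chi^{-j})$, the sum (7) is at most $CM\beta^2k\chi^{-j}\le2CH$. Thus $\mathbb EZ\le e^{(2C+1)H}$. The inequalities of Cauchy–Schwarz, Jensen and Hoeffding give
$$
\mathbb E[g^2\mathbf 1_{\mathcal E}]\le(\mathbb Ee^{4S_*/W})^{1/2}(\mathbb EZ)^{2/H}\lesssim B^2.
$$

*First moment in Case I.* The variable $S_u(z_u)$ has mean $3\sigma k/4$ and variance at most $k$. By Chebyshev's and Markov's inequalities, with probability at least $0.99$ it exceeds $3\sigma k/4-C\sqrt k$ for three quarters of the windows. At least $n/4$ of these are isolated. For each of them, Jensen's inequality gives
$$
T_\rho(e^{S_u/\sqrt k})(z_u)\ge e^{\rho S_u(z_u)/\sqrt k}\gtrsim B/M.
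$$
Hence $V_1\gtrsim nB/(MG)\gtrsim B$.

*First moment in Case II.* Call a position *regular* if between $j$ and $M-1$ windows start there, and call those windows regular too. The number of other windows starting with a given window is binomial, with mean between $(1-2\eta)c-1$ and $c$. So a window is irregular with probability at most $c/(M-1)+1/(\eta^2c_0)$, the lower constraint being automatic when $j=1$. For large $\kappa$ and $c_0$, three quarters of the windows are regular with probability at least $0.99$.

Let $\mathcal I$ be the set of regular positions $i$ for which at least $M$ windows satisfy $d_H(z_u,z_i)\le4\Delta$. This set depends only on the read starts. On $\mathcal E$, it contains the position of every regular window that is not isolated. In Case II we thus have $|\mathcal I|\ge n/(4M)\gtrsim G$.

For each $i\in\mathcal I$, use the read starts to choose a tuple $U_i$ whose stack starts at $i$ and whose voters have true strings within $4\Delta$ of $z_i$. It is admissible on $\mathcal E$. By Lemma 1, $S_{U_i}(z_i)$ has mean $3k/4$. Each column shares letters with at most $M^2$ columns, so
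$$
\operatorname{Var}S_{U_i}(z_i)\lesssim M^2(k\chi^{-j}+M\Delta16^j)\lesssim W^2.
$$
With probability at least $0.99$, at least half of the $i\in\mathcal I$ therefore satisfy $S_{U_i}(z_i)\ge3k/4-CW$. For these positions, $T_\rho g(z_i)\ge e^{\rho S_{U_i}(z_i)/W}\gtrsim B$. Thus $V_1\gtrsim B$.

Allowing failure probability $0.01$ for the second moments, the total failure probability is at most $0.04+o(1)$. ∎

*Proof of Theorem 2.* Condition on a library satisfying Lemma 3. It is independent of $y$ and of the other reads. Both $F(\theta)$ and $\bar g$ have mean $V_1$. Disjoint substrings of $y$ are independent, so
$$
\operatorname{Var}F(\theta)\le\frac{V_2}{N_0},\qquad \operatorname{Var}\bar g\le V_2\Big(\frac1N+\frac{2k}G\Big).
$$
Both bounds are $\lesssim V_1^2k/G$. With probability at least $0.99$, both $F(\theta)$ and $\bar g$ therefore equal $V_1(1+O(\sqrt{k/G}))$. By the choice of $\widehat\theta$,
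$$
|\log F(\widehat\theta)-\log F(\theta)|\lesssim\sqrt{k/G}.
$$
Lemma 2 applies to both (3) and (4), with $K\lesssim H^216^j=o(k/W)$. Since $\log B\gtrsim k/W$, we obtain
$$
|\widehat\theta-\theta|\lesssim\frac{\sqrt{k/G}}{\log B}\lesssim\frac{W}{\sqrt{kG}}. \tag{8}
$$
Finally, $W^2/k=1+M^2\ell\chi^{-j}\lesssim1+\ell\chi^{-(1-4\eta)c}$. ∎

In Case I, $\log B\gtrsim\sqrt k$, so (8) gives error $O(G^{-1/2})$ at every $c\ge1$. For a uniformly random $x$, the strings $z_i$ are pairwise more than $4\Delta$ apart with probability $1-o(1)$, by McDiarmid's inequality. Regular windows are then isolated on $\mathcal E$, so Case I holds on the events used above. Thus constant coverage suffices for a random source.

### B. A Lower Bound for All Estimators

**Theorem 3.** *Assume (1), fix $\eta>0$, and put $N'=\lceil(1+\eta)N\rceil$. For an integer $1\le J\le c^*$, let $Q_J=\Pr(\mathrm{Bin}(N',L/G)\ge J)$. Then*
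$$
R^2\gtrsim\frac1{cG\,(Q_J+\chi^J/\log G)}.
$$

*Proof.* We construct a family of priors indexed by $t$ and bound the rate at which the acceptance probability of a test can change.

*Step 1: the priors.* Put $\delta^2=\epsilon_0\ell/(L\chi^J)$, where $\epsilon_0$ is a small constant chosen in Step 5. Divide the circle into blocks with lengths between $L$ and $2L$. Give the blocks independent *levels* $h_b\in[0,\delta]$ with density
$$
f(h)=\frac2\delta\sin^2\frac{\pi h}\delta,\qquad\text{so that}\quad\int\frac{f'^2}{f}=\frac{4\pi^2}{\delta^2}.
$$
For $t\in[0,\delta]$, generate block $b$ of $x$ from a run of $\mathrm A$'s with retention $e^{-h_b-t}$. Generate $y$ from $x$ with retention $\theta=(1-4\bar p/3)e^t$. Given the levels, the law of $y$ does not depend on $t$.

We give the estimator all of $y$, from which it can simulate the reads of $y$.

*Step 2: smoothing the test.* Consider any $[0,1]$-valued test based on $y$ and $N$ reads of $x$. Draw $N'$ reads $X_1,\dots,X_{N'}$, and keep each independently with probability $2/(2+\eta)$. Apply the test to the first $N$ reads kept, returning $0$ if there are too few. Let $\Phi$ be the result averaged over these coin tosses. Its mean differs from that of the original test by $o(1)$.

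Let $\Phi_r$ be the same average conditioned on discarding read $r$. The coefficient of the $r$-th standardized coin in the result is $\sqrt{\eta/2}\,(\Phi-\Phi_r)$. Bessel's inequality gives, for all data,
$$
\sum_r(\Phi-\Phi_r)^2\le2/\eta. \tag{9}
$$

The *column* at position $i$ consists of $y_i$ and the $d_i$ read letters covering $i$, ordered by read index. Given the levels and read starts, columns are independent. A column of depth $d$ has law
$$
\mu_d(y_i,w_1,\dots,w_d)=\sum_a\Pr(x_i=a)\Pr(y_i\mid a)\prod_{l\le d}\nu_a(w_l),
$$
where the dependence on $t$ and the level is suppressed. Hence
$$
\frac{d}{dt}\mathbb E\Phi=\mathbb E\Big[\Phi\sum_i\partial_t\log\mu_{d_i}\Big]. \tag{10}
$$

*Step 3: deeply covered blocks.* Call a block *bad* if some position within distance $L$ of it has depth greater than $J$, and *good* otherwise. Among the reads covering such a position, the one starting last has its start covered by at least $J$ others. Each such start accounts for $O(1)$ bad blocks. The expected number of bad blocks is therefore $\lesssim NQ_J$.

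Badness depends only on the read starts. Integrating by parts in the levels of the bad blocks, we can write their contribution to (10) as $\mathbb E[\Phi\,\Xi]$, where
$$
\Xi=\sum_{b\text{ bad}}\Big(\sum_{i\in b}(\partial_t-\partial_{h_b})\log\mu_{d_i}-\frac{f'(h_b)}{f(h_b)}\Big).
$$
The operator $\partial_t-\partial_{h_b}$ annihilates $\Pr(x_i=a)$ and acts only on $\Pr(y_i\mid a)$. Since $p$ is bounded away from zero, each column term is bounded by a constant. Given the starts, all terms are centered and orthogonal. Thus
$$
\mathbb E\,\Xi^2\lesssim NQ_J(L+\delta^{-2}). \tag{11}
$$

*Step 4: dividing the rest among the reads.* Write a dot for $\partial_t$. For a column of depth $d\le J$ and $1\le l\le d$, define
$$
\lambda_l=\Big(\dot\mu_l(y_i,w_1,\dots,w_l)-\dot\mu_{l-1}(y_i,w_1,\dots,w_{l-1})\,\nu_{\mathrm A}(w_l)\Big)\prod_{l<l'\le d}\nu_{\mathrm A}(w_{l'}).
$$
These functions have the following properties.

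- **(P1)** $\sum_l\lambda_l=\dot\mu_d$, because the sum telescopes and $\dot\mu_0=0$.
- **(P2)** Summing $\lambda_l$ over $w_l$ gives zero.
- **(P3)** Summing $\lambda_l$ over all variables except $w_l$ gives the $t$-derivative of the marginal law of $w_l$. This equals its $h_b$-derivative.
- **(P4)** $|\lambda_l/\mu_d|\le C^J$, because $\mu_d\ge(p/3)(s/3)^d$ and the derivatives are bounded.

Let $S_r$ be the sum of $\lambda_l/\mu_d$ over the positions in good blocks covered by read $r$, where $l$ is the rank of that read in the column. By (P1), the good blocks contribute $\sum_r\mathbb E[\Phi S_r]$ to (10).

Let $\omega_r$ consist of the levels, $y$, and the starts and letters of all reads other than $r$. Given $\omega_r$ and the start of read $r$, the terms of $S_r$ are independent, and they are centered by (P2). Since $\Phi_r$ is a function of $\omega_r$,
$$
\mathbb E[\Phi S_r]=\mathbb E[(\Phi-\Phi_r)\widehat S_r],\qquad \widehat S_r=\mathbb E[S_r\mid\omega_r,X_r].
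$$
By (9) and Cauchy–Schwarz,
$$
\Big(\sum_r\mathbb E[\Phi S_r]\Big)^2\lesssim\sum_r\mathbb E\widehat S_r^2. \tag{12}
$$

*Step 5: one read of unknown location.* We show that
$$
\mathbb E\widehat S_r^2\lesssim\delta^{-2}. \tag{13}
$$
Condition throughout this step on the starts of the other reads. Let $\mathcal I$ be the set of starts $i$ such that each of the positions $i,\dots,i+L-1$ is covered by fewer than $J$ other reads. If read $r$ starts outside $\mathcal I$, then all blocks it meets are bad, and $S_r=0$. We may therefore assume that $\mathcal I$ is nonempty.

Given $\omega_r$ and the start $i$, let $q_i(w)$ be the probability that $X_r=w\in\Sigma^L$, and let $S^i(w)$ be the resulting value of $S_r$. Define
$$
P=\frac1G\sum_{i\in\mathcal I}q_i,\qquad D=\frac1G\sum_{i\in\mathcal I}q_iS^i,
$$
and let $\bar P,\bar D$ be their means over $\omega_r$.

We first treat the means. Let $\bar q_i$ be the law of a read starting at $i$, given only the levels. Independence of columns and (P3) give
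$$
\mathbb E[q_i\mid h]=\bar q_i,\qquad \mathbb E[q_iS^i\mid h]=\sum_b\partial_{h_b}\bar q_i.
$$
The sum is over the at most two blocks that the read meets and that are good when it starts at $i$. Integration by parts gives $\mathbb E[q_iS^i]=-\mathbb E[\bar q_i\sum_bf'(h_b)/f(h_b)]$. By Cauchy–Schwarz,
$$
\sum_w\frac{\bar D(w)^2}{\bar P(w)}\le\frac{8\pi^2}{\delta^2}. \tag{14}
$$

For the fluctuations, use the norm $\|\phi\|_*^2=\sum_w\phi(w)^2/\nu_{\mathrm A}^{\otimes L}(w)$, which satisfies $\|\phi\|_1\le\|\phi\|_*$. The law $q_i$ is a product of factors $\sum_a\alpha_a\nu_a$. Here $\alpha_a$ is the posterior probability that the source letter is $a$, given the letter of $y$ and $d<J$ other readings. For $a\ne\mathrm A$, bounding $\mu_d$ below by its $\mathrm A$ term gives
$$
\mathbb E[\alpha_a^2\mid h]\le\frac{\Pr(a\mid h)^2}{\Pr(\mathrm A\mid h)}\Big(\sum_{b\in\Sigma}\frac{\Pr(y_i=b\mid a)^2}{\Pr(y_i=b\mid\mathrm A)}\Big)\chi^d\lesssim\delta^2\chi^J.
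$$
Each factor contributes at most $1+C\sum_{a\ne\mathrm A}\alpha_a^2$ to $\|q_i\|_*^2$, and the factors are independent given $h$. For small enough $\epsilon_0$ and all $i\in\mathcal I$, we obtain
$$
\mathbb E\|q_i\|_*^2\le e^{CL\delta^2\chi^J}\le G^{0.02}.
$$

Let $K=C^J\ell\sqrt L$, with $C$ as in (P4). By Hoeffding's inequality, $|S_r|>K$ has probability at most $2e^{-\ell^2/2}$ given $\omega_r$ and the start. Also $|S_r|\le C^JL\le G$. Define $D^\circ$ and $\widehat S_r^\circ$ using $S_r\mathbf 1[|S_r|\le K]$ in place of $S_r$. Then $\|D-D^\circ\|_1$ and $\mathbb E(\widehat S_r-\widehat S_r^\circ)^2$ are smaller than every inverse power of $G$.

The pairs $(q_i,S^i)$ for starts more than $3L$ apart depend on disjoint blocks, so they are independent. Computing variances in $\|\cdot\|_*$ and using $L\le G^{0.9}$ gives
$$
\mathbb E\|P-\bar P\|_1\lesssim G^{-0.04},\qquad \mathbb E\|D^\circ-\bar D\|_1\lesssim KG^{-0.04}. \tag{15}
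$$
Put $\phi=D^\circ/P$, so that $|\phi|\le K$. The law of $X_r$ given $\omega_r$ is at least $P$ pointwise. Therefore
$$
\begin{aligned}
\mathbb E[(\widehat S_r^\circ)^2\mid\omega_r]&\le\sum_w\frac{(D^\circ)^2}{P}=\sum_w(2\phi D^\circ-\phi^2P)\\
&\le\sum_w\frac{\bar D^2}{\bar P}+2K\|D^\circ-\bar D\|_1+K^2\|P-\bar P\|_1.
\end{aligned}
$$
Since $J\le c^*$, we have $K^2G^{-0.04}=o(L/\ell)=o(\delta^{-2})$. Now (14) and (15) prove (13).

*Step 6: conclusion.* Combining (10)–(13), uniformly over tests and over $t\in[0,\delta]$,
$$
\Big(\frac d{dt}\mathbb E\Phi\Big)^2\lesssim NLQ_J+N\delta^{-2}\lesssim\mathcal F,\qquad \mathcal F:=NL\,(Q_J+\chi^J/\ell).
$$
Let $t_*$ be a small constant times $\mathcal F^{-1/2}$. Then $t_*\le\delta$, because $\mathcal F\ge\epsilon_0N\delta^{-2}$. No test changes its mean by more than $1/2$ between $t=0$ and $t=t_*$. The corresponding mutation rates differ by $\gtrsim t_*$. If an estimator had error less than half this difference with probability $0.9$ for every $x$, it would give a test whose mean changes by at least $0.8$. Hence $R\gtrsim t_*$. ∎

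### C. The Threshold

*Proof of Theorem 1.* For (a), choose $\eta$ with $(1-4\eta)(1+\epsilon)\ge1$, and combine Theorem 2 with (2).

For (b), apply Theorem 3 with $\eta=\epsilon/3$ and $J=\lfloor(1-\epsilon/3)c^*\rfloor$. Then $\chi^J/\ell\le\ell^{-\epsilon/3}$. The binomial defining $Q_J$ has mean at most $(1-2\epsilon/3)c^*+1$. The Chernoff bound gives $Q_J\le e^{-\Omega(\epsilon^2c^*)}$, which is a negative power of $\ell$. The factor $c\le c^*$ is $\ell^{o(1)}$.

For (c), Theorem 2 gives $GR^2\lesssim\ell$. In Theorem 3, take $\eta=1$ and $J=\lfloor\epsilon c^*\rfloor$. Since $c=o(J)$, eventually $Q_J\le(3ec/J)^J\le1/\ell$. Thus $GR^2\gtrsim\ell^{1-\epsilon}/c$, and $\epsilon$ is arbitrary. ∎

### D. Unknown Error Rates

The threshold does not depend on knowing $s$. It does depend on the two samples sharing their error rate when that rate is unknown.

**Theorem 4.** *Assume (1).*

*(a) Suppose that the common rate $s$ is only known to lie in a fixed closed subinterval of $(0,3/4)$. Some estimator satisfies the bound of Theorem 2 with $5\eta$ in place of $4\eta$. Here $\Lambda$ and the constants may depend on the interval.*

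*(b) Suppose that the reads of $y$ have known rate $s$, while those of $x$ have an unknown rate in a fixed neighborhood of $s$. Then the minimax error is $\gtrsim1/(L+c)$. In particular, if $L=o(\sqrt G)$, error $O(G^{-1/2})$ requires $c=\Omega(\sqrt G)$.*

*Proof.* (a) Choose $c_0$, $\kappa$ and the cap on $c$ uniformly over the interval. Set aside $\lfloor\eta N\rfloor$ reads of $x$. With probability $1-o(1)$, two of their windows start at the same position, and the least Hamming distance between their windows is $\frac34k(1-\sigma^2)+O(\ell\sqrt k)$. This gives an estimate $\widetilde s=s+O(\ell/\sqrt k)$. Run the estimator on the remaining reads, using $\widetilde s$. Their coverage is at least $(1-\eta)c\ge1/2$, which is enough for Section V-A.

The change in $\widehat d$ is $o(\Delta)$, and $W$ changes by a factor $1+o(1)$. Lemma 2 and Case I are unaffected. In Lemma 1, the letters now have rate $s$ while the rule is designed for $\widetilde s$. By coupling, the first two moments change by at most $\tau=CM16^j\ell/\sqrt k=o(\chi^{-j})$.

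By symmetry among the letters, every pure column has $\mathbb Ee(\text{true letter})=1+\tau_0$, with the same $\tau_0\in[-\tau,\tau]$. The other columns cause a total further bias $O(M\Delta\tau)=o(W)$. Thus the bound on (7) gains the term $\beta(\rho k\tau_0+o(W))$, and the mean of $S_{U_i}(z_i)$ gains $k\tau_0+o(W)$. Lemma 3 therefore holds in Case II with $B$ multiplied by $e^{\rho k\tau_0/W}$. We still have $\log B\gtrsim k/W$, so (8) follows as before.

(b) Let $\delta$ be a small constant times $1/(L+c)$. Under the first hypothesis, $x$ is a run of $\mathrm A$'s, the mutation retention is $1-\delta$, and the reads of $x$ have retention $(1-\delta)\sigma$. Under the second, $x$ is obtained from that run with retention $1-\delta$, we have $y=x$, and the reads have retention $\sigma$. The mutation rates differ by $3\delta/4$, and $y$ has the same law under both.

Let $\bar\nu^{\otimes L}$ be the law of a read of $x$ under the first hypothesis, and let $P_x$ be its law given $x$ under the second. The Kullback–Leibler divergence of the second hypothesis from the first is at most $N$ times the mean of
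$$
\sum_w\frac{P_x(w)^2}{\bar\nu^{\otimes L}(w)}-1=\frac1{G^2}\sum_{i,i'}\Big(\prod_{m=0}^{L-1}\psi(x_{i+m},x_{i'+m})-1\Big),
$$
where $\psi(a,a')=\sum_w\nu_a(w)\nu_{a'}(w)/\bar\nu(w)$. The function $\psi$ has mean one in either argument. For $i\ne i'$, the pairs $\{i+m,i'+m\}$ form a forest because $2L\le G$, so the product has mean one. For $i=i'$, its mean is $(1+O(\delta))^L$. The divergence is therefore $O(c\delta)$, which is small. Pinsker's inequality completes the proof. ∎

## VI. Conclusion and Future Work

For the read lengths in (1), coverage $\log\log G/\log\chi$ is the sharp threshold at which noisy reads estimate the substitution rate as accurately as the two strings, up to a constant factor, for every source. The threshold is the same whether the common error rate is known exactly or only up to a fixed interval.

We have not optimized the constants or the exponent $\Lambda$, and we report no simulations, so the theorems should not be read as coverage recommendations for real genomes. The sum in (4) may have $G^{\Theta(\log\log G)}$ terms, and we do not know whether a polynomial-time estimator attains the threshold. When $c$ is a fixed fraction of $c^*$, Theorems 2 and 3 place the loss between two different powers of $\log G$, and the exact power remains open. Reads of length $O(\log G)$, and models with insertions and deletions, are further directions.
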